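# THE NUMBER OF LIMITS NEEDED FOR LEAST-SQUARES SOLUTIONS OF NONDENSELY DEFINED CLOSED OPERATOR EQUATIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Let a closed operator in $\ell^2$ be given as the closure of an infinite matrix, restricted by countably many side conditions that are continuous in the graph topology. We prove that, in the worst case, exactly four successive limits of finite computations are needed to obtain a least-squares solution from the entries of the data. Four suffice whenever such a solution exists, the outermost being a gradient method in the graph topology. Three do not suffice, even if the range is closed and weak convergence to any least-squares solution is accepted. Each of the following assumptions saves exactly one limit, independently of the others: the matrix has norm at most one; there are no side conditions; the norms of the rows, columns, conditions and right-hand side are known. Deciding whether the range is closed takes exactly one limit more. Four limits are also needed for $a(t)f'(t)=g(t)$, with suitable fixed $g$ and integral conditions, when the continuous coefficient $a$ may vanish and is known through its values at rational points.

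*Key words and phrases.* Graph topology adjoint, gradient method, unbounded linear operator, generalized inverse, Solvability Complexity Index, Baire class.

**1. Introduction.** Iterative methods for linear equations in Hilbert space have a large literature; see [7, 10] for bounded operators and [2, 11, 13] for unbounded ones. Lee and Nashed [12] proved that steepest descent in the graph topology converges to a least-squares solution for every closed operator $M$ with closed range, whether or not $M$ is bounded or densely defined. Each step of their iteration applies the graph topology adjoint $M_*$, and they point out that their formula for it requires an explicit description of $M^*$. In general $M_*$ is available only as an iterated limit of finite computations. This leaves open whether the limits can be merged, so that one sequence of finite computations converges for every such operator.

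We show that they cannot, and we determine how many are needed. For an operator given by a matrix and side conditions the number is
$$1+u+c+w$$
(Theorem 2.1). Here $u,c,w\in\{0,1\}$ record whether the matrix may be unbounded, whether side conditions are allowed, and whether only the entries of the data can be read. The gradient method in the graph topology attains this number in all eight cases, so no other method improves on it. The value four occurs already for a degenerate first order differential operator (Theorem 5.1). Nested systems of conditions produce every larger finite value, and for discontinuous conditions no finite number of limits suffices (Theorem 5.2).

The least number of limits needed for a problem is its Solvability Complexity Index, introduced by Hansen [6]. The closest earlier result is due to Ben-Artzi, Colbrook, Hansen, Nevanlinna and Seidel [1]. For bounded invertible matrices the index of solving a linear system is two, and it is one when the off-diagonal decay is known. Spectra of unbounded matrices are treated in [4] when the finite sequences form a core for both the operator and its adjoint. Finite-dimensional obstructions to least squares without the adjoint are given in [5]. We know of no earlier determination of the index for generalized inverses of unbounded or nondensely defined operators. The technique of proving lower bounds by embedding complete Borel sets of zero-one arrays is taken from [1, 3]. Our upper bounds use classical ingredients, and the main point is their optimality.

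We use the following notation. Let $H=\ell^2$, real or complex, with basis $(e_j)$, and let $E_n$ be the projector onto the first $n$ coordinates. Operators are identified with their graphs in $H\oplus H$, whose elements are written $\{x,y\}$. For a closed operator $M$, the *graph topology adjoint* $M_*:H\to\operatorname{Dom}M$ is defined by
$$\langle M_*z,x\rangle+\langle MM_*z,Mx\rangle=\langle z,Mx\rangle\qquad(x\in\operatorname{Dom}M).$$
A *least-squares solution* of $Mx=g$ minimizes $\|Mx-g\|$ on $\operatorname{Dom}M$. If one exists, $M^\#g$ denotes the one of least norm. Put
$$\gamma(M):=\inf\{\|Mx\|/\operatorname{dist}(x,\operatorname{Null}M)\mid x\in\operatorname{Dom}M\setminus\operatorname{Null}M\},\qquad\inf\emptyset:=\infty .$$
Recall that $\operatorname{Range}M$ is closed if and only if $\gamma(M)>0$, and that $\gamma(\bigoplus M_k)=\inf\gamma(M_k)$.

**2. Towers of algorithms.** A *datum* is a triple $(A,b,g)$. Here $A$ is an infinite matrix with square-summable columns that is closable on the finite sequences, $b=(b_k)$ is a sequence in $H\oplus H$, and $g\in H$. Let $L$ be the closure of $A$ and put
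$$M:=L\cap\{b_1,b_2,\dots\}^\perp .$$
Thus the $b_k$ play the role of boundary or integral conditions. Every closed operator between separable infinite-dimensional Hilbert spaces has this form in suitable bases. To see this, extend it by zero on $(\operatorname{Dom}M)^\perp$, and orthonormalize a sequence spanning a core of the extension.

For $u,c,w\in\{0,1\}$ we define a class $\Omega(u,c,w)$ of data, and its *readable numbers*, as follows.

- If $u=0$ we require $\|A\|\le1$. If $u=1$ we do not.
- If $c=0$ we require all $b_k=0$. If $c=1$ we do not.
- The entries of $A$, $b_k$ and $g$ are always readable. If $w=0$, so are the $\ell^2$-norms of the rows and columns of $A$, of the $b_k$, and of $g$. (The norm of a row may be infinite.)

An *algorithm* on a class of data is a map $\Gamma$ into $H$, or into the scalars, with the following property. For each datum there is a finite set of readable numbers such that $\Gamma$ takes the same value on all data in the class that share those numbers. No continuity or computability is assumed.

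A *tower of height $h$* is a family of algorithms $\Gamma_{n_1,\dots,n_h}$ such that
$$\lim_{n_1\to\infty}\cdots\lim_{n_h\to\infty}\Gamma_{n_1,\dots,n_h}$$
exists for every datum in the class. The tower *yields* this limit. It is *strong* or *weak* according as the limits are taken in norm or weakly. A tower of height zero is a single algorithm. Adding a dummy index raises the height of any tower by one.

The main result of the paper is the following.

**THEOREM 2.1.** *Let $u,c,w\in\{0,1\}$, and consider data in $\Omega(u,c,w)$.*

[I] *On the data having a least-squares solution, a strong tower of height $1+u+c+w$ yields $M^\#g$. On the data with $\operatorname{Range}M$ closed, no weak tower of smaller height always yields a least-squares solution.*

[II] *On the data with $g\in\operatorname{Range}M$, a strong tower of height $1+u+w$ yields $M^\#g$. No weak tower of smaller height does so, even if $\operatorname{Range}M$ is also assumed closed.*

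[III] *The least height of a tower that yields $0$ when $\operatorname{Range}M$ is closed, and $1$ otherwise, is $2+u+c+w$.*

*The towers attaining these heights use only arithmetic operations and comparisons.*

The upper bounds are proved in §3 and the lower bounds in §4.

REMARKS. (i) By [I] and [II], side conditions cost a limit only because the equation may be inconsistent.

(ii) By [III], verifying the closed range hypothesis of [12] is strictly harder than solving the problem. In the general case it takes five limits.

(iii) For each single datum, some diagonal sequence of a strong tower converges. The theorem shows that, unless $u=c=w=0$, no rule can select such a sequence in [I] from the data.

**3. The gradient method in graph topology.** Let $G$ and $P$ be the orthogonal projectors of $H\oplus H$ onto $L$ and $M$, and let $C\{x,y\}:=\{0,y\}$. Put $A_n:=AE_n$, $W_nx:=\{E_nx,A_nx\}$ and
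$$G_n:=W_n(I+A_n^*A_n)^{-1}W_n^* .$$
When $\|A\|\le1$ we also allow $n=\infty$, with $E_\infty=I$. For an operator $0\le T\le I$ define
$$R_m(T):=T(I+mTQ_mT)^{-1}T,\qquad Q_m:=\sum_{k\le m}\langle\,\cdot\,,b_k\rangle b_k .$$
Then $0\le R_m(T)\le I$. Finally, let $X_i(T)$ be the first component of $v_i$, where
$$v_0=0,\qquad v_{i+1}=v_i-T(Cv_i-\{0,g\}).$$
Since $P\{0,z\}=\{M_*z,MM_*z\}$, the vectors $x_i=X_i(P)$ satisfy
$$x_{i+1}=x_i-M_*(Mx_i-g).$$
This is the iteration of [12] with step length one (compare [10, 11]). We use a fixed step so that the iterates depend continuously on $T$.

**PROPOSITION 3.1.** (i) *$G_n\to G$ strongly. If $\|A\|\le1$, then $G_\infty=G$.*

(ii) *If $T$ is the projector onto a closed subspace $Y$, then $R_m(T)$ converges strongly to the projector onto $Y\cap\{b_k\}^\perp$. In particular, $R_m(G)\to P$.*

(iii) *If a least-squares solution exists, then $X_i(P)\to M^\#g$.*

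PROOF. (i) $G_n$ is the projector onto the span of $\{e_j,Ae_j\}$, $j\le n$. These spaces increase, and their union is dense in $L$.

(ii) The contraction $R=R_m(T)$ is zero on $Y^\perp$ and is the identity on $Y\cap\{b_k\}^\perp$. The orthogonal complement of these two spaces is the closed span of the $Tb_k$. Put $K=TQ_mT$, which commutes with $T$. For $m\ge k$ and $\|v\|=1$,
$$|\langle RTb_k,v\rangle|^2=|\langle b_k,Rv\rangle|^2\le\langle KRv,Rv\rangle\le\max_{\lambda\ge0}\frac{\lambda}{(1+m\lambda)^2}=\frac1{4m}.$$
Hence $R_m(T)Tb_k\to0$.

(iii) Let $v=\{M^\#g,MM^\#g\}$ and $K=PCP$. The normal equation gives $P(Cv-\{0,g\})=0$, so $v-v_i=(I-K)^iv$. Now $0\le K\le I$, and $\operatorname{Null}K$ is the sum of $M^\perp$ and $\operatorname{Null}M\oplus\{0\}$. Since $v$ is orthogonal to both, the spectral theorem gives $v_i\to v$. $\square$

PROOF OF THE UPPER BOUNDS IN THEOREM 2.1. [I] Sums, products, and the map $K\mapsto(I+K)^{-1}$ on nonnegative operators preserve strong convergence of sequences. Therefore
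$$M^\#g=\lim_i\lim_m\lim_nX_i(R_m(G_n)).\tag{3.1}$$
If $c=0$, the index $m$ is superfluous. If $u=0$, we take $n=\infty$. This leaves $1+u+c$ limits, and it remains to evaluate the innermost expression.

Suppose $w=1$. Replace $A$ by $E_lAE_l$, and truncate $g$ and both components of each $b_k$ after $l$ coordinates. The expression becomes a finite matrix computation. As $l\to\infty$, the resulting approximations to $A_n$, $A_n^*$, $Q_m$ and $g$ converge strongly, also when $u=0$ and $n=\infty$. Thus one more limit suffices.

Suppose $w=0$. Call a bounded operator *accessible* if a finite computation gives a bound for its norm, and gives its value on any finite sequence to any prescribed accuracy. A vector can be approximated to prescribed accuracy from its entries and its norm. Hence $A_n$, $A_n^*$ and $Q_m$ are accessible, and so are $A$ and $A^*$ if $u=0$. Sums and products of accessible operators are accessible. If $K$ is accessible and $0\le K\le\kappa I$, then so is
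$$(I+K)^{-1}=\sum_{j\ge0}(1+\kappa)^{-j-1}(\kappa I-K)^j .$$
We can therefore compute the innermost expression with error at most the reciprocal of the innermost index. No further limit is needed.

[II] Put $Q=\sum_k2^{-k}(1+\|b_k\|^2)^{-1}\langle\,\cdot\,,b_k\rangle b_k$ and use the iteration
$$v_0=0,\qquad v_{i+1}=v_i-\tfrac12G(Cv_i+Qv_i-\{0,g\}).$$
For $v=\{M^\#g,g\}$ we have $Cv+Qv=\{0,g\}$. Hence $v-v_i=(I-K)^iv$ with $K=\frac12G(C+Q)G$. Here $0\le K\le I$, and $\operatorname{Null}K$ is the sum of $L^\perp$ and $\operatorname{Null}M\oplus\{0\}$. Thus $v_i\to v$.

The operator $Q$ is accessible if $w=0$. In any case it is the norm limit of the operators formed in the same way from the truncations of $b_1,\dots,b_l$. So the argument of [I] applies without the index $m$.

[III] With $K=PCP$, the range of $M$ is closed if and only if the spectrum of $K$ omits some interval $(0,1/i)$. This means that $K^2\ge K/i$ for all large $i$. Let $(p_j)$ enumerate the finitely supported rational vectors of $H\oplus H$, and put
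$$\delta_{i,N}:=\min\Big\{1,\;N\max_{j\le N}\big\langle(K/i-K^2)p_j,p_j\big\rangle^+\Big\}.$$
Then $\lim_i\lim_N\delta_{i,N}$ is $0$ if the range is closed and $1$ otherwise. Replacing $P$ by $R_m(G_n)$ and arguing as in [I] adds $u+c+w$ limits. $\square$

**4. Lower bounds.** Our parameter spaces are finite or countable products of copies of $\{0,1\}$. Let $\Pi_0$ be the class of clopen sets, $\Sigma_{n+1}$ the class of countable unions of $\Pi_n$ sets, and $\Pi_{n+1}$ the class of their complements. We use two classical facts [8, 24.3 and 22.4].

(B1) If a scalar function is an $h$-fold iterated pointwise limit of continuous functions, then the preimage of every open set is in $\Sigma_{h+1}$.

(B2) For each $n\ge1$, some $\Pi_n$ subset of $\{0,1\}^{\mathbb N}$ is not in $\Sigma_n$.

We say that $D\subset Z$ has *rank $n$* if $D\in\Sigma_{n+1}$ and every $\Pi_n$ subset of $\{0,1\}^{\mathbb N}$ is the preimage of $D$ under a continuous map. Put $Z_0=\{0,1\}$ and $Z_1=\{0,1\}^{\mathbb N}$, and let $D_w\subset Z_w$ consist of the zero element. Then $D_0$ has rank $0$. Also $D_1$ has rank $1$, since every closed set is a countable intersection of clopen sets.

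Given $D\subset Z$, define for $z=(z_k)\in Z^{\mathbb N}$
$$S(z):=\{k\mid z_k\in D\},\qquad\operatorname{Fin}D:=\{z\mid S(z)\text{ is finite}\}.$$
The next lemma is a topological form of a known property of the quantifier "for infinitely many" [9].

**LEMMA 4.1.** *If $D$ has rank $n$, then $\operatorname{Fin}D$ has rank $n+1$, and its complement is not in $\Sigma_{n+2}$.*

PROOF. First, every $\Sigma_{n+1}$ set is a countable disjoint union of $\Pi_n$ sets. This is clear for $n=0$. For $n\ge1$ and $F_j\in\Pi_n$, the set $F_j\setminus\bigcup_{i<j}F_i$ is the intersection of $F_j$ with a $\Sigma_n$ set, and the latter decomposes by induction.

Let $E\subset\{0,1\}^{\mathbb N}$ be in $\Pi_{n+2}$. Write $E=\bigcap U_i$ with decreasing $U_i\in\Sigma_{n+1}$, and split $U_i$ into disjoint, possibly empty, $\Pi_n$ sets $F_{ij}$. A point lies in $E$ if and only if it lies in $F_{ij}$ for infinitely many pairs $(i,j)$. Choose continuous maps $f_{ij}$ with $F_{ij}=f_{ij}^{-1}(D)$. Arranged in a sequence, they form a continuous map into $Z^{\mathbb N}$ under which $E$ is the preimage of the complement of $\operatorname{Fin}D$.

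By (B2), this complement is not in $\Sigma_{n+2}$. Moreover every $\Sigma_{n+2}$ set, and hence every $\Pi_{n+1}$ set, is a continuous preimage of $\operatorname{Fin}D$. Finally, $\operatorname{Fin}D=\bigcup_m\bigcap_{k>m}\{z_k\notin D\}$ is in $\Sigma_{n+2}$. $\square$

**LEMMA 4.2.** *Let $D\subset Z$ have rank $n$. On $Z^{\mathbb N}$ consider $(n+1)$-fold iterated pointwise limits of locally constant maps.*

(i) *No scalar function of this kind has $\operatorname{Fin}D$ as a level set.*

(ii) *No $H$-valued function $x$ of this kind, the limits being weak, satisfies $\|x(z)\|^2\ge|S(z)|$ for all $z\in\operatorname{Fin}D$.*

PROOF. Part (i) follows from (B1) and Lemma 4.1.

For (ii), suppose that $x$ exists, and let $x_i(z)$ be the result of the $n$ inner limits. Thus $x_i(z)\to x(z)$ weakly. By (B1), each set $\{z\mid\|E_Nx_i(z)\|^2\le m\}$ is in $\Pi_{n+1}$. Intersecting over $N$ and $i$, we get
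$$B_m:=\{z\mid\sup\nolimits_i\|x_i(z)\|^2\le m\}\in\Pi_{n+1}.$$
Weakly convergent sequences are bounded, so the $B_m$ cover $Z^{\mathbb N}$. If $z\in B_m$ and $S(z)$ is finite, then $|S(z)|\le\|x(z)\|^2\le m$. Hence the complement of $\operatorname{Fin}D$ equals
$$\bigcup_m\big(B_m\cap\{z\mid|S(z)|>m\}\big).$$
The sets $\{|S(z)|>m\}$ are in $\Sigma_{n+1}$, so this union is in $\Sigma_{n+2}$. This contradicts Lemma 4.1. $\square$

Call a family of data *admissible* if each readable number is a locally constant function of the parameter. Every algorithm is locally constant on an admissible family, so Lemma 4.2 applies to every tower. Below, coordinates are indexed by countable sets that do not depend on the parameter, and we identify these sets with $\mathbb N$.

For $\zeta\in Z_w$ put $\theta(\zeta)=e_l$ if the first $1$ in $\zeta$ is in place $l$, and $\theta(\zeta)=0$ if $\zeta\in D_w$. (An element of $Z_0$ is a sequence of length one.) Each entry of $\theta(\zeta)$ is locally constant. If $w=0$, the vector $\theta(\zeta)$ itself is locally constant. This makes all the families built from $\theta$ below admissible.

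The first construction shows the effect of taking a closure. It rests on the familiar resistance criterion for recurrence of a path. Take $D=D_w$ and $z\in Z_w^{\mathbb N}$, and put
$$\Delta_j(x):=8^{j-1}x_j-8^jx_{j+1},\qquad A_zx:=\big(2^{-j}\Delta_j(x),\;2^j\Delta_j(x)\,\theta(z_j)\big)_{j\ge1}.$$
Every row and column of $A_z$ has finite support. Hence $A_z$ is closable, and its closure $L_z$ acts by the same formula. Let $\omega:=(8^{1-j})_{j\ge1}$, so that $\|\omega\|^2=64/63$.

**PROPOSITION 4.3.** (i) *If $S(z)$ is infinite, then $\operatorname{Null}L_z=\operatorname{span}\omega$ and $\gamma(L_z)\ge1$.*

(ii) *If $S(z)$ is finite, then $L_z$ is one-to-one, $\gamma(L_z)>0$, and $\gamma(L_z)\le2^{-j}$ for each $j\in S(z)$. Moreover, the least-squares solution for $g=(2^{-j},0)_{j\ge1}$ satisfies $x_1\ge|S(z)|$.*

PROOF. On $\operatorname{Dom}L_z$ we have $\|L_zx\|^2=\sum\rho_j|\Delta_j(x)|^2$, where $\rho_j=4^{-j}$ for $j\in S(z)$ and $\rho_j=4^{-j}+4^j$ otherwise. Thus $|\Delta_i(x)|\le2^i\|L_zx\|$. From $x_1-8^{j-1}x_j=\sum_{i<j}\Delta_i(x)$ we get $|x_j-x_1\omega_j|\le8\cdot4^{-j}\|L_zx\|$ for $j\ge2$. Consequently
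$$\|x-x_1\omega\|\le\|L_zx\|.\tag{4.1}$$
Also $\Delta_i(E_j\omega)=\delta_{ij}$, so
$$\|L_zE_j\omega\|=2^{-j}\qquad(j\in S(z)).\tag{4.2}$$

(i) Letting $j\to\infty$ in $S(z)$ in (4.2) gives $\omega\in\operatorname{Null}L_z$. Now use (4.1).

(ii) Here $\sum1/\rho_j<\infty$, and $\sum|\Delta_j(x)|\le(\sum1/\rho_j)^{1/2}\|L_zx\|$. So the identity $x_1=\sum_j\Delta_j(x)$ extends from finite sequences to $\operatorname{Dom}L_z$. Together with (4.1), it shows that $L_z$ is bounded below. The upper bound for $\gamma$ follows from (4.2).

If $x$ is the least-squares solution, then $L_zx-g$ is orthogonal to $L_zE_j\omega$. This says that $\rho_j\Delta_j(x)=4^{-j}$. Hence $x_1=\sum4^{-j}/\rho_j\ge|S(z)|$. $\square$

The second construction shows the effect of side conditions.

**PROPOSITION 4.4.** *Let $S\subset\mathbb N$, and let $\lambda_k$ be a bounded linear functional on a Hilbert space $N_k$. Assume that $\lambda_k=0$ for $k\in S$, and that for $k\notin S$ there is $\eta_k\in N_k$ with $\lambda_k(\eta_k)=1$ and $\|\eta_k\|\le2$. Let $V$ consist of the triples $(s,x,y)$, with $s$ a scalar, $x\in\ell^2$ and $y\in\bigoplus N_k$, such that*
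$$s-x_k=2^k\lambda_k(y_k)\qquad(k\ge1).\tag{4.3}$$
*If $S$ is infinite, then $s=0$ on $V$. If $S$ is finite, then $V$ has elements with $s=1$, and all of them satisfy $\|x\|^2\ge|S|$.*

PROOF. For $k\in S$, (4.3) says that $x_k=s$. This proves everything except existence. If $S$ is finite, take $s=1$, with $(x_k,y_k)=(1,0)$ for $k\in S$ and $(x_k,y_k)=(0,2^{-k}\eta_k)$ otherwise. $\square$

PROOF OF THE LOWER BOUNDS IN THEOREM 2.1. [I] If $u=c=w=0$, take $A=I$ and a vector $g$ with no zero entry. Changing the sign of an unread entry of $g$ changes the solution but no number that was read. Thus height zero is impossible.

In the other cases we exhibit a set $D$ of rank $u+c+w-1$ and an admissible family with closed ranges, such that every least-squares solution has squared norm at least $|S(z)|$ when $S(z)$ is finite. Lemma 4.2(ii) then excludes height $u+c+w$.

*Case 1: $u=c=0$, $w=1$.* Take $D=D_0$. For $x,y\in\ell^2$ put
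$$2A(x,y)_k=\begin{cases}x_k,&k\notin S(z),\\4^{-k}x_k+y_{k^+},&k\in S(z).\end{cases}$$
Here $k^+$ is the next element of $S(z)$ after $k$, and the term is omitted if there is none. Each entry depends on finitely many $z_j$. The rows are orthogonal and nonzero, and have norm at most $1$. All but at most one of them have norm at least $\frac12$. Hence $\|A\|\le1$ and $A$ is onto. Let $g_k=2^{-k-1}$. If $S(z)$ has a largest element $k$, then every solution has $x_k=2^k\ge|S(z)|$.

*Case 2: $u=1$, $c=0$.* Take $D=D_w$ and use Proposition 4.3.

*Case 3: $u=0$, $c=1$.* Take $D=D_w$, $A(s,x,y)=(s,0)$ and $g=(1,0)$. Impose (4.3) with $N_k=\ell^2$ and $\lambda_k=\langle\,\cdot\,,\theta(z_k)\rangle$. The range of $M$ has dimension at most one. If $S(z)$ is finite, Proposition 4.4 shows that the least-squares solutions are the elements of $V$ with $s=1$, and that they have the required norm.

*Case 4: $u=c=1$.* Take $D=\operatorname{Fin}D_w$, which has rank $w+1$. Each $z_k$ is now an element of $Z_w^{\mathbb N}$. Put
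$$A(s,x,y)=\big(s,(A_{z_k}y_k)_k\big),\qquad g=(1,0).$$
The closure of $A$ acts on $y$ as $\bigoplus L_{z_k}$. As side conditions, require that every row of $A_{z_k}$ annihilate $y_k$, and impose (4.3) with $\lambda_k$ the first coordinate. Then $\operatorname{Dom}M$ is the space $V$ of Proposition 4.4 with $N_k=\operatorname{Null}L_{z_k}$, and $M(s,x,y)=(s,0)$. By Proposition 4.3, $N_k=\{0\}$ for $k\in S(z)$, and $\eta_k=\omega$ serves for $k\notin S(z)$. We conclude as in Case 3.

[II] It suffices to take $c=0$. For $u=0$ the examples above are consistent. For $u=1$ take $M=L_z$ and $g=L_ze_1$. By Proposition 4.3, the first coordinate of $M^\#g$ is $1$ on $\operatorname{Fin}D_w$, and is $1-\|\omega\|^{-2}=1/64$ elsewhere. Lemma 4.2(i) excludes height $w+1$.

[III] We give a set $D'$ of rank $u+c+w$ and operators $M_{k,\zeta}$ such that
$$0<\gamma(M_{k,\zeta})\le2^{-k}\quad(\zeta\in D'),\qquad\gamma(M_{k,\zeta})\ge\tfrac12\quad(\zeta\notin D').$$

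- If $u=c=0$, take $D'=D_w$ and $M_{k,\zeta}\,s=\frac12(2^{-k}s,\,s\,\theta(\zeta))$ for scalar $s$.
- If $u=1$ and $c=0$, take $D'=\operatorname{Fin}D_w$ and $M_{k,\zeta}=L_{\zeta'}$, where $\zeta'$ is $\zeta$ with its $k$th term replaced by zero.
- If $c=1$, let $D$ and $M_\zeta$ be the set and the operators of Case 3 or Case 4. Take $D'=\operatorname{Fin}D$ and $M_{k,\zeta}=2^{-k}M_\zeta$. This operator has rank one for $\zeta\in D'$ and vanishes otherwise.

In each case the operators $\bigoplus_kM_{k,z_k}$, with $g=0$, form an admissible family in $\Omega(u,c,w)$. Their range is closed exactly when $z\in\operatorname{Fin}D'$. Lemma 4.2(i) excludes height $1+u+c+w$. $\square$

Tikhonov regularization handles unconstrained least-squares problems with errors in a bounded operator. Errors in the constraints behave differently. The connection between regularizability and the first Baire class that underlies the next result is due to Vinokurov [14].

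**COROLLARY 4.5.** *There are an operator $A$ of rank one and a vector $g$ for which no map $\Phi$ has the following property. Whenever $B$ and $B_n$ are compact and $\|B_n-B\|\le\delta_n\to0$, the sequence $\Phi(B_n,\delta_n)$ converges weakly to a minimizer of $\|Ax-g\|$ on $\operatorname{Null}B$.*

PROOF. Use Case 3 with $w=0$. Let $B_z$ have as its $k$th row the functional $4^{-k}(s-x_k-2^k\lambda_k(y_k))$. It is a Hilbert–Schmidt operator. If $z^{(n)}$ is $z$ with all terms after the $n$th replaced by zero, then $\|B_{z^{(n)}}-B_z\|\le2^{-n}$. The locally constant maps $z\mapsto\Phi(B_{z^{(n)}},2^{-n})$ would contradict Lemma 4.2(ii). $\square$

**5. Differential operators and more general conditions.** Differential operators with infinitely many side conditions are the application proposed in [12]. We show that all four limits can be needed for such an operator when only its coefficient varies.

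For $a\in C[0,1]$, let $L_a$ be the closure in $L^2(0,1)\oplus L^2(0,1)$ of the pairs $\{p,ap'\}$, with $p$ a polynomial. This is an operator. Indeed, if $p_n\to0$ and $ap_n'\to y$, then $p_n'\to y/a$ locally in $L^2$ on $\{a\ne0\}$, so $y=0$ there. Clearly $y=0$ almost everywhere on $\{a=0\}$ as well.

Fix $g\in L^2(0,1)$ and a closed subspace $V$, that is, a countable set of integral conditions. Let $M_a$ be the restriction of $L_a$ to $V\cap\operatorname{Dom}L_a$. The datum is now $a$, and the readable numbers are its values at rational points.

**THEOREM 5.1.** (i) *For all $V$ and $g$, a strong tower of height four yields $M_a^\#g$ on the set of $a$ for which a least-squares solution exists.*

(ii) *For suitable $V$ and $g$, no weak tower of height three yields a least-squares solution for all $a\ge0$ with $\operatorname{Range}M_a$ closed.*

PROOF. (i) Use (3.1), with $G_n$ the projector onto $\{\{p,ap'\}\mid\deg p\le n\}$. This projector depends continuously on $a\in C[0,1]$. In the fourth limit, replace $a$ by its piecewise linear interpolant at the points $j/l$.

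(ii) We need two observations about a point $q\in(0,1)$.

(a) *If every neighborhood of $q$ contains an interval on which $a=0$, then the indicator of $(q,1)$ is in $\operatorname{Null}L_a$.* Polynomials are dense in $H^1$, so a Lipschitz function that varies only on such an interval is in $\operatorname{Null}L_a$. The indicator is an $L^2$-limit of such functions.

(b) *If $a^{-2}$ is integrable near $q$, then every element of $\operatorname{Dom}L_a$ is continuous near $q$.* By the Schwarz inequality, graph convergence of polynomials implies $W^{1,1}$-convergence there.

Choose disjoint closed intervals $I_k\subset(0,\frac12)$ shrinking to $0$, with midpoints $q_k$. Choose a continuous $a_0\ge0$ that equals $|t-q_k|^{1/4}$ on a neighborhood $U_k\subset I_k$ of $q_k$, vanishes near the endpoints of each $I_k$, and equals $1$ on $[\frac12,1]$. In $U_k\setminus\{q_k\}$ choose disjoint closed intervals $J_{kj}$ shrinking to $q_k$. On $J_{kj}$ fix a continuous function $0\le\alpha_{kj}\le a_0$ that equals $a_0$ at the endpoints and vanishes on a subinterval.

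Enumerate the rationals of $[0,1]$, and let $d_l(t)$ be the distance from $t$ to the first $l$ of them. On $J_{kj}$ put
$$\alpha_{kjl}:=\min\{a_0,\;\alpha_{kj}+Nd_l^{1/4}\},$$
where $N=N(k,j,l)$ is so large that $N^{-2}\int_0^1d_l^{-1/2}\le|J_{kj}|$. This function agrees with $\alpha_{kj}$ at the endpoints and at those of the first $l$ rationals that lie in $J_{kj}$. Moreover,
$$\int_{J_{kj}}\alpha_{kjl}^{-2}\le\int_{J_{kj}}a_0^{-2}+|J_{kj}|.\tag{5.1}$$

Take $D=\operatorname{Fin}D_1$, which has rank two. A parameter is then an array $z=(z_{kj})$ with $z_{kj}\in Z_1$. On $J_{kj}$ let $a=\alpha_{kj}$ if $z_{kj}=0$, and let $a=\alpha_{kjl}$ if the first $1$ of $z_{kj}$ is in place $l$. Elsewhere let $a=a_0$.

The function $a$ is continuous, because $0\le a\le a_0$ and $a_0$ vanishes at the points $0,q_1,q_2,\dots$ where the intervals accumulate. Its value at the $r$th rational depends on at most the first $r$ terms of one $z_{kj}$. So the family is admissible.

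Let $\varphi_k$ and $\chi_k$ vanish off $I_k$ and equal $|I_k|^{-1/2}$ and $|I_k|^{-1/2}\operatorname{sign}(t-q_k)$ on $I_k$. Let $\psi(t)=(t-\frac12)^+$ and $g=\psi'$. Then $L_a\psi=g$, and the functions $\psi,\varphi_k,\chi_k$ are mutually orthogonal. Define the closed subspace
$$V:=\Big\{s\psi+\sum x_k\varphi_k+\sum y_k\chi_k\;\Big|\;x,y\in\ell^2,\ s-x_k=2^ky_k\text{ for all }k\Big\}.$$

By (a), every $\varphi_k$ is in $\operatorname{Null}L_a$. If $k\notin S(z)$, then $z_{kj}=0$ for infinitely many $j$, and (a) gives $\chi_k\in\operatorname{Null}L_a$. If $k\in S(z)$, then (5.1) and (b) force $y_k=0$ on $V\cap\operatorname{Dom}L_a$.

Since $\operatorname{Null}L_a$ is closed, $\operatorname{Dom}M_a$ consists exactly of the elements of $V$ with $y_k=0$ for all $k\in S(z)$. The operator $M_a$ maps such an element to $sg$, so its range is closed. Proposition 4.4 and Lemma 4.2(ii) now exclude height three. $\square$

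Finally, we consider two wider kinds of side condition in $\ell^2$. A *nested system of depth $r$* consists of vectors $b_k^i\in H$, where $1\le i\le r$ and $k\ge1$. It defines
$$V_0:=\{0\},\qquad V_i:=V_{i-1}^\perp\cap\{b_1^i,b_2^i,\dots\}^\perp .$$
Thus each system also requires orthogonality to all solutions of the preceding one. A *series condition* is a requirement that a series $\sum_j\beta_jx_j$ converge to zero, where $(\beta_j)$ is bounded but need not be square-summable.

**THEOREM 5.2.** [I] *Let $r\ge1$, and let $M$ be the restriction to $V_r$ of a matrix with $\|A\|\le1$. Let entries and norms be readable, as in the case $w=0$. A strong tower of height $r+1$ yields $M^\#g$ whenever a least-squares solution exists. No weak tower of height $r$ yields a least-squares solution for all such data with closed range.*

[II] *Let $g=e_1$, and let $M$ be the restriction of $E_1$ by countably many series conditions with readable coefficients. No weak tower of any height always yields a least-squares solution. This holds even if $\operatorname{Dom}M$ is assumed to have dimension at most one, so that $M$ is closed with closed range.*

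PROOF. [I] By Proposition 3.1(ii), whose proof is valid in any Hilbert space, the projectors $P_i$ onto $V_i$ satisfy $P_i=\lim_mR_m(I-P_{i-1})$, with $R_m$ formed from the $b_k^i$. As in Proposition 3.1(iii), the iteration $x\mapsto x-P_rA^*(Ax-g)$, started at $0$, converges to $M^\#g$. This gives $r+1$ limits. The innermost expression is evaluated as in the case $w=0$ of §3.

For the lower bound we construct, by induction on $r$, a set $D$ of rank $r-1$ and nested systems with locally constant vectors $b_k^i(z)$. They will have a distinguished coordinate $s$ with the following property.

(∗) If $S(z)$ is infinite, then $s=0$ on $V_r(z)$. Otherwise $V_r(z)$ has elements with $s=1$, and their squared norms are at least $|S(z)|$.

For $r=1$ this is Case 3 of §4 with $w=0$. Assume it for $r$, and let $e$ be the unit vector of the distinguished coordinate. Given a sequence $(z_k)$ of parameters, use unknowns $(s,x,y)$ and impose the system for $z_k$ on $y_k$. At each of the first $r$ levels, add the conditions $s=0$ and $x=0$. The $r$th subspace is then $\bigoplus V_r(z_k)$.

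At level $r+1$, require each $y_k$ to be a multiple of $e$, and impose (4.3) with $\lambda_k=\langle\,\cdot\,,e\rangle$. The result is the space of Proposition 4.4 with $N_k=V_r(z_k)^\perp\cap\operatorname{span}e$. By (∗), $N_k=\{0\}$ exactly when $z_k\in\operatorname{Fin}D$. This proves (∗) for $r+1$, with $\operatorname{Fin}D$ in place of $D$.

Now let $A$ be the projector onto the distinguished coordinate, and let $g$ be its unit vector. Lemma 4.2(ii) excludes height $r$.

[II] Given $h$, choose a Borel set $E\subset\{0,1\}^{\mathbb N}$ that is not in $\Sigma_{h+1}$. By the Lusin–Souslin theorem [8, 13.7], there are a closed set $F\subset\mathbb N^{\mathbb N}$ and a continuous bijection $f:F\to E$. Let $T_z$ be the tree of finite sequences $\sigma$ having an extension $\beta\in F$ such that $f(\beta)$ and $z$ agree in their first $|\sigma|$ places. Membership of $\sigma$ in $T_z$ is locally constant in $z$. The infinite branches of $T_z$ are the $\beta\in F$ with $f(\beta)=z$. So there is exactly one if $z\in E$, and none otherwise.

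Index the coordinates by finite sequences, with the empty sequence first, and impose
$$x_\sigma=0\quad(\sigma\notin T_z),\qquad x_\sigma=2\sum_nx_{\sigma n}\quad(\sigma\in T_z).$$
This family is admissible. If $x_\sigma\ne0$, then $\sigma\in T_z$ and some $x_{\sigma n}\ne0$. Repeating this, we see that $\sigma$ lies on an infinite branch.

Thus $\operatorname{Dom}M=\{0\}$ for $z\notin E$. For $z\in E$, it is spanned by the vector equal to $2^{-|\sigma|}$ on the branch and to zero elsewhere. The first coordinate of the unique least-squares solution is therefore the indicator function of $E$. By (B1), no tower of height $h$ yields it. $\square$

REMARK. In the examples for Theorems 5.1 and 5.2, and in Cases 3 and 4 of §4, the range of $M$ has dimension at most one. The difficulty lies in determining the domain. Passing to the graph topology makes every closed operator bounded, but it transfers this difficulty to the computation of $M_*$.
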